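# One-Dimensional Dynamics and a Diversity Threshold for Approximate Message Passing with Jointly Sparse Bernoulli–Gauss Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian approximate message passing (BAMP) recovers $B$ jointly sparse vectors efficiently, but a first-order phase transition (PT) can keep it from reaching the minimum mean squared error (MMSE). We study this effect for Bernoulli–Gauss signals of sparsity $\epsilon$, i.i.d. Gaussian matrices, and Gaussian noise with a separate level in each channel, in the large system limit at fixed $B$. We prove that the global attractor of the $B$-dimensional state evolution is always a point or an increasing $C^1$ curve. We then show that BAMP attains the true MMSE at all measurement rates if and only if there is no PT. As $\epsilon\to0$, and provided that no small group of channels dominates, the PT disappears when an explicit diversity function of the signal-to-noise ratios (SNRs) crosses the asymptotically sharp threshold $\frac4\pi\log^2\frac1\epsilon$. Finally, we fix $\epsilon$ and a sufficiently large $B$, and let the SNRs in decibels grow in fixed proportions. A PT then persists if and only if the best channel has at least as many decibels as all other channels together.

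## I. Introduction

In joint sparse recovery, $B$ vectors with a common support are estimated from noisy linear measurements. The channels may share one matrix, which is the multiple measurement vector (MMV) problem. They may instead use independent matrices, which is distributed compressed sensing (DCS) [2]. Each channel carries information about the support, so additional channels make estimation easier. A basic question is whether they can close the gap between efficient message passing and optimal estimation, and how many channels of what quality this takes.

Hannak, Perelli, Goertz, Matz, and Davies [1] analyzed BAMP for the Bernoulli–Gauss (BG) prior with anisotropic noise. Their replica calculation and numerical experiments led them to four open questions.

1. The fixed points of the state evolution (SE) seem to lie on an attracting curve. Can the SE be reduced to one dimension?
2. Does the PT vanish when $B$ is large?
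3. Is optimality of BAMP decided by a *diversity function*, that is, an effective number of channels computed from the SNRs?
4. What does anisotropy do when the noise tends to zero?

We answer the first two questions affirmatively, the second for isotropic and other sufficiently balanced noise. We answer the third for small $\epsilon$ and sufficiently balanced SNRs, with optimality required at all rates. We answer the fourth for large $B$ and noise levels that vanish as powers of one parameter.

### A. Related Work

Approximate message passing originates in [3] and was adapted to joint sparsity in [4]. Its SE is rigorous for Gaussian matrices [5]–[7]. Zhu, Baron, and Krzakala [8] derived the replica free energy for isotropic noise, and [1] extended it to anisotropic noise. Jiang, Wang, and Poor [9] observed numerically that adding antennas can remove the PT in a random access model. Liu and Yu [10] showed that the SE term caused by support uncertainty vanishes as $B\to\infty$. Donoho, Johnstone, and Montanari [11] showed that the noiseless threshold for block-sparse signals approaches the sparsity level for long blocks. To our knowledge, neither the structure of the anisotropic SE nor a sharp threshold for the disappearance of the PT has been established.

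For a single measurement vector, the replica formula was proved under suitable assumptions on the prior in [12], [13]. Our Theorem 3 adapts the area argument of Montanari and Tse [14] and the decoupling argument of Reeves and Pfister [12] to several channels.

We borrow three further ideas. Prékopa's theorem [15] was applied in logarithmic coordinates in work on the (B)-conjecture of convex geometry [16]. Invariant unordered hypersurfaces are a tool of Hirsch [17] and Takáč [18]. The use of analyticity to exclude arcs of fixed points of a monotone map follows [19].

### B. Contributions

All results concern the BG prior and the Gaussian model of Section II.

- We show that the Hessian of the mutual information with respect to the logarithmic SNRs has at most one nonpositive eigenvalue (Lemma 1). We deduce that the SE has an attractor of dimension at most one, for every $B$, sparsity, rate, and positive noise profile (Theorem 2).
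- We show that absence of a PT is equivalent to Bayes optimality of BAMP at all rates (Theorem 3). No replica assumption is used.
- We give an explicit diversity function. Under a balance condition on the SNRs, its threshold is asymptotic to $\frac4\pi\log^2\frac1\epsilon$ as $\epsilon\to0$ (Theorem 4).
- For large $B$ and power-law vanishing noise, we determine exactly which exponents produce a PT (Theorem 5). This also shows that the balance condition cannot be omitted.

### C. Outline

Section II describes the model and the SE. Section III treats the anisotropic dynamics, Section IV the MMSE gap, and Section V the diversity threshold. Section VI concludes. All proofs are in the Appendix.

### D. Notation

Logarithms are natural. The identity matrix is $\mathbf I$, the all-ones vector is $\mathbf 1$, and $\succeq$ is the semidefinite order. For vectors, $x\le y$ and $x\ll y$ denote weak and strict inequality in every coordinate. We call $x,y$ *unordered* if neither $x\ll y$ nor $y\ll x$. The letters $c,C$ denote positive constants that may change between lines.

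## II. BAMP for Jointly Sparse Signals

### A. Measurement Model

We observe
$$\mathbf y(b)=\mathbf A(b)\mathbf x(b)+\mathbf w(b),\qquad b=1,\dots,B.\tag{1}$$
The known matrices $\mathbf A(b)\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries, where $M=\lfloor RN\rfloor$. They are either identical (MMV) or independent (DCS). The rows of $\mathbf X=(\mathbf x(1),\dots,\mathbf x(B))$ are independent copies of
$$X\sim(1-\epsilon)\delta_0+\epsilon\,\mathcal N(0,\mathbf I),\qquad 0<\epsilon<1 .$$
The noise vectors $\mathbf w(b)\sim\mathcal N(0,\Delta_b\mathbf I)$ are independent, with $\Delta_b>0$. Signal, noise, and matrices are mutually independent. The SNR of channel $b$ is
$$s_b=\epsilon/\Delta_b .$$

We hold the SNRs fixed when we vary the rate $R$. The limit $N\to\infty$ is always taken first. In the MMV case, the joint diagonalization of [1] reduces arbitrary positive definite signal and noise covariances to (1). In the column normalization of [1], the noise variance is $\Delta_b/R$.

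### B. State Evolution

For $t\in\mathbb R^B$ put $\gamma_b=e^{t_b}$ and $a_b=\gamma_b/(1+\gamma_b)$. Consider the decoupled channel $U_b=\sqrt{\gamma_b}X_b+V_b$ with independent noise $V\sim\mathcal N(0,\mathbf I)$. Let $S$ be the indicator of $X\ne0$, and define
$$I(t)=I(X;U),\qquad H(t)=H(S\mid U),\qquad E_b(t)=\mathbb E\operatorname{Var}(X_b\mid U).$$
The SE is the iteration $t^{k+1}=T_R(t^k)$, where
$$T_R(t)_b=\log\frac{R}{\Delta_b+E_b(t)},\qquad t^1_b=\log\frac R{\Delta_b+\epsilon}.\tag{2}$$

By BAMP we mean [1, Algorithm 1] with the effective noise covariance set to its SE value. Its denoiser is Lipschitz. The SE theorems of [6], [7] therefore give, for every fixed $k$,
$$\tfrac1N(\hat{\mathbf X}^k-\mathbf X)^T(\hat{\mathbf X}^k-\mathbf X)\to\operatorname{diag}\big(E_b(t^k)\big)\tag{3}$$
in probability. We project each column of the output $\hat{\mathbf X}^k$ onto the ball of radius $2\sqrt N$. This changes nothing with high probability, and makes (3) hold in $L^1$.

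We also use the identities [20], [21]
$$\frac{\partial I}{\partial\gamma_b}=\frac{E_b}2,\qquad \frac{\partial E_b}{\partial\gamma_j}=-\frac{Q_{bj}}{\gamma_b\gamma_j},\qquad Q_{bj}:=\gamma_b\gamma_j\,\mathbb E\big[\operatorname{Cov}(X_b,X_j\mid U)^2\big].\tag{4}$$
By the Schur product theorem $Q\succeq0$, so $I$ is concave in $\gamma$. All entries of $Q$ are positive by (11) below. Hence the Jacobian of $T_R$ has positive entries, and $T_R$ preserves both $\le$ and $\ll$.

The map $T_R$ sends $\mathbb R^B$ into the box
$$K=\prod_b\Big[\log\frac R{\Delta_b+\epsilon},\ \log\frac R{\Delta_b}\Big].$$
Since $t^1$ is the lowest corner of $K$, the sequence $t^k$ increases to the smallest fixed point $p(R)$. The limiting error of BAMP in channel $b$ is $\bar E_b(R)=E_b(p(R))$.

### C. Free Energy

Up to a factor $-2$ and an additive constant, the replica free energy is
$$\Phi_R(t)=2I(t)+\sum_b\big(\Delta_be^{t_b}-Rt_b\big).\tag{5}$$
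By (4), its stationary points are the fixed points of $T_R$. At a fixed point, the Jacobian $J$ of $T_R$ satisfies
$$J=Q/R,\qquad\nabla^2\Phi_R=R(\mathbf I-J).\tag{6}$$
By the Perron–Frobenius theorem, its eigenvalues satisfy $\lambda_1>\lambda_2\ge\dots\ge0$. We put $\lambda_2=0$ if $B=1$.

We say that the model *has a PT* if $T_R$ has more than one fixed point for some $R>0$. Theorem 3 shows that this is equivalent to a jump in the BAMP error.

## III. Anisotropic BAMP Dynamics

### A. At Most One Unstable Direction

The channels interact only through the support. The following inequality is a quantitative form of this fact. It is proved in Appendix A.

**Lemma 1.** *For every $t$ there is a number $\omega=\omega(t)\in(0,1)$ such that*
$$2\nabla^2I\ \succeq\ \epsilon(1-\omega)\operatorname{diag}\big(a_b(1-a_b)\big)-\frac{2\,\nabla H\,\nabla H^T}{H}.\tag{7}$$
*In particular, $\lambda_2<1$ at every fixed point of the SE.*

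### B. Reduction to One Dimension

In Appendix B we turn this local bound into a global description.

**Theorem 2.** *Fix any $B$, $\epsilon$, $R$, and $\Delta_1,\dots,\Delta_B>0$, and write $T=T_R$.*

1. *There are finitely many fixed points, and they form a chain $p_1\ll\dots\ll p_m$. Every orbit converges to one of them.*
2. *The fixed points lie on a $C^1$ arc $\mathcal A$ from $p_1$ to $p_m$, which is a single point if $m=1$. All coordinates increase strictly along $\mathcal A$. The map $T$ is an increasing homeomorphism of $\mathcal A$, and*
$$\sup_{t\in\mathbb R^B}\operatorname{dist}(T^nt,\mathcal A)\to0 .$$
3. *There is a continuous map $\Theta:\mathbb R^B\to\mathcal A$, equal to the identity on $\mathcal A$, with $\Theta\circ T=T\circ\Theta$. The orbits of $t$ and $\Theta(t)$ have the same limit.*

Thus the single number $\mathbf 1^T\Theta(t^k)$ obeys a closed monotone recursion, which determines the limiting error in all channels. The theorem also excludes symmetry breaking. Channels with equal SNR have equal error at every fixed point, because exchanging them would otherwise give two distinct unordered fixed points.

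## IV. MMSE Gap

Let $\mathcal D_M$ denote the first $M$ rows of all matrices and measurement vectors. For $M=\lfloor RN\rfloor$ define
$$\operatorname{mmse}_b^N(R)=\tfrac1N\,\mathbb E\big\|\mathbf x(b)-\mathbb E[\mathbf x(b)\mid\mathcal D_M]\big\|^2 .$$
The next result holds for both MMV and DCS. It is proved in Appendix C.

**Theorem 3.**

1. *If there is no PT, then each $\bar E_b$ is continuous, and $\operatorname{mmse}_b^N(R)\to\bar E_b(R)$ for all $b$ and all $R>0$.*
2. *If there is a PT, then the vector $(\bar E_b)_b$ has a jump, and for some finite $R_1$,*
$$\liminf_{N\to\infty}\int_0^{R_1}\sum_b\big(\bar E_b(R)-\operatorname{mmse}_b^N(R)\big)\,dR>0 .$$

## V. Diversity Threshold

### A. The Diversity Function

Let $u_b=s_b/(1+s_b)$ be the fraction of the received power in channel $b$ that is due to the signal. Let $\kappa_b=\log(1+s_b)$. We define
$$\theta=\frac{\big(\sum_bu_b^2\big)^3}{\big(\sum_bu_b^4\big)^2},\qquad \nu=\frac{\sum_b\kappa_b^2}{\max_b\kappa_b^2},\qquad B_0(\epsilon)=\frac4\pi\log^2\frac1\epsilon .\tag{8}$$
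The quantity $\theta$ is our diversity function. The quantity $\nu$ measures balance: it is large when no small group of channels dominates on the logarithmic scale. The following theorem is proved in Appendices D and E.

**Theorem 4.**

1. *There is an absolute constant $C$ such that, for every $\epsilon\in(0,1)$, there is no PT whenever $\nu\ge C(1+\log^2\frac1\epsilon)$.*
2. *Consider any sequence of parameters $(\epsilon,B,s_1,\dots,s_B)$ with $\epsilon\to0$ and $\nu/\log\frac1\epsilon\to\infty$.*
   - *If $\liminf\theta/B_0(\epsilon)>1$, then eventually there is no PT, and BAMP attains the MMSE at every rate.*
   - *If $\limsup\theta/B_0(\epsilon)<1$, then eventually there is a PT, and BAMP has the MMSE gap of Theorem 3.*

For isotropic noise with SNR $s$, we have $\nu=B$ and $\theta=B(1+1/s)^2$. Let $B^*(\epsilon)$ be the largest $B$ for which some isotropic noise level produces a PT. Part 1 shows that $B^*(\epsilon)$ is finite for every $\epsilon$, which confirms the speculation in [1]. Part 2 gives
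$$B^*(\epsilon)=\Big(\frac4\pi+o(1)\Big)\log^2\frac1\epsilon,\qquad\epsilon\to0 .$$

### B. Vanishing Noise

Some balance is necessary, because one sufficiently clean channel creates a PT however many other channels are present. The following theorem is proved in Appendix F.

**Theorem 5.** *There is a finite function $B_1(\epsilon)$, with $B_1(\epsilon)\le(1+o(1))B_0(\epsilon)$ as $\epsilon\to0$, for which the following holds. Fix $\epsilon$, $B\ge3$, and $\alpha_1\ge\dots\ge\alpha_B>0$, and let $s_b=\Lambda^{\alpha_b}$.*

1. *If $\alpha_1\ge\alpha_2+\dots+\alpha_B$, there is a PT for all sufficiently large $\Lambda$.*
2. *If $\alpha_1<\alpha_2+\dots+\alpha_B$ and $B\ge B_1(\epsilon)$, there is no PT for all sufficiently large $\Lambda$.*

In part 1 we have $\theta\to B$, which can be arbitrarily large, while $\nu\le2+o(1)$. Hence the condition on $\nu$ in Theorem 4 cannot be omitted. It also follows that improving a single sensor can open a gap between BAMP and the MMSE.

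## VI. Conclusions

For jointly sparse BG signals and Gaussian matrices, the anisotropic SE always reduces to a monotone map of an interval or a point. BAMP is Bayes-optimal at all rates exactly when the fixed point is unique at all rates. For sparse signals and balanced SNRs, this is decided asymptotically by comparing $\theta$ with $\frac4\pi\log^2\frac1\epsilon$.

We have not determined the exact value of $B^*(\epsilon)$ at a given $\epsilon$, or an explicit criterion for optimality at one prescribed rate. Our negative results concern BAMP and are not lower bounds for all efficient algorithms.

## Appendix

### A. Curvature of the Mutual Information

Put
$$L=\log\frac{1-\epsilon}\epsilon,\qquad \ell(t)=L+\tfrac12\sum_b\log(1+\gamma_b),\qquad g_b=\sqrt{a_b}\,U_b .$$
The posterior probability of $S=1$ is
$$q=\frac1{1+e^{-z}},\qquad z=\tfrac12\|g\|^2-\ell(t).\tag{9}$$
Write $\mathbb E_1$ for expectation given $S=1$. Under $\mathbb E_1$, the $g_b$ are independent $\mathcal N(0,\gamma_b)$ variables. Moreover, $\mathbb E[qf(U)]=\epsilon\,\mathbb E_1f(U)$.

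The posterior covariance of $(\sqrt{\gamma_b}X_b)_b$ has entries $\sqrt{a_ba_j}\,\big(q\delta_{bj}+q(1-q)g_bg_j\big)$. Therefore
$$\gamma_bE_b=\epsilon a_b(1+r_b),\qquad r_b:=\mathbb E_1\big[(1-q)g_b^2\big],\tag{10}$$
$$Q_{bj}=\epsilon a_ba_j\,\mathbb E_1\Big[\delta_{bj}\big(q+2q(1-q)g_b^2\big)+q(1-q)^2g_b^2g_j^2\Big].\tag{11}$$
The chain rule for mutual information, together with (4) and (10), gives
$$I(t)=H(S)-H(t)+\epsilon\big(\ell(t)-L\big),\qquad \partial_{t_b}H=-\tfrac\epsilon2a_br_b .\tag{12}$$

*Proof of Lemma 1.* Prékopa's theorem [15] states that integrating out variables preserves log-concavity.

The binary entropy of $q$, divided by $q$, equals
$$\psi(z)=\log(1+e^{-z})+e^{-z}\log(1+e^z)=\int_z^\infty\chi(y)\,dy,$$
where
$$\chi(z)=e^{-z}\log(1+e^z)=\int_0^1\frac{dv}{1+ve^z}\in(0,1).$$
The logistic function is log-concave, and hence so is its primitive $\log(1+e^z)$. It follows that $\chi$, and then $\psi$, are log-concave. Also, $\psi$ is decreasing.

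Let $h_b$ be independent standard normal variables. For a free parameter $l\in\mathbb R$, define
$$G(t,l)=\mathbb E\,\psi\Big(\tfrac12\sum_be^{t_b}h_b^2-l\Big).$$
Then $H(t)=\epsilon\,\mathbb E_1\psi(z)=\epsilon G(t,\ell(t))$.

The variable $y_b=\log h_b^2$ has a log-concave density, proportional to $\exp(y_b/2-e^{y_b}/2)$. The function $\frac12\sum_be^{t_b+y_b}-l$ is jointly convex in $(t,l,y)$. So the integrand defining $G$ is jointly log-concave, and $G$ is log-concave. This means $\nabla^2G\preceq\nabla G\,\nabla G^T/G$.

Set $\omega=\partial_lG(t,\ell(t))=\mathbb E_1\chi(z)\in(0,1)$. The chain rule yields
$$\nabla^2H\preceq\frac{\nabla H\,\nabla H^T}H+\epsilon\omega\nabla^2\ell .$$
Since $\nabla^2\ell=\frac12\operatorname{diag}(a_b(1-a_b))$, inequality (7) follows from (12). Thus $\nabla^2\Phi_R$ is positive definite on the hyperplane orthogonal to $\nabla H$, and (6) gives $\lambda_2<1$. ∎

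### B. One-Dimensionality of the SE

We prove Theorem 2 in six steps.

*1) Finiteness and convergence.* Write $r_b$ as an integral against the density of $g$. The factor $1-q$ is bounded and holomorphic in $\ell$ for $|\operatorname{Im}\ell|<\pi/2$. Hence $T$ is real analytic.

Suppose that non-isolated fixed points exist. They form a compact set, so we can choose one, $p$, with maximal coordinate sum. At $p$ the matrix $\mathbf I-J$ is singular. By Lemma 1, its kernel is spanned by the Perron vector $e\gg0$.

Let $P$ be the orthogonal projection onto $e^\perp$. By the analytic implicit function theorem, the solutions of $P(Tt-t)=0$ near $p$ form an analytic curve tangent to $e$. On this curve the analytic function $e^T(Tt-t)$ has a non-isolated zero, so it vanishes identically. The curve thus contains non-isolated fixed points with a larger coordinate sum, a contradiction. The fixed points are therefore isolated, and finite in number.

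Concavity of $I$ in $\gamma$ gives, with $\delta=t-Tt$,
$$\Phi_R(Tt)\le\Phi_R(t)-R\sum_b\big(e^{\delta_b}-1-\delta_b\big).\tag{13}$$
Along a bounded forward or backward orbit, the steps therefore tend to zero and every limit point is fixed. Since there are finitely many fixed points, the orbit converges. All forward orbits are bounded.

*2) Local estimates.* Let $p$ be any fixed point, with Perron vector $e$ and projection $P$ as above. Choose $\lambda_2<\mu<\mu'<\min(1,\lambda_1)$. We claim that there are an integer $k\ge1$ and a ball centered at $p$ such that, for $x,y$ in the ball,
$$T^kx,\ T^ky\text{ unordered}\ \Longrightarrow\ \|T^kx-T^ky\|\le\mu^k\|x-y\|,\tag{14}$$
$$x\le y\ \Longrightarrow\ e^T(Ty-Tx)\ge\mu'\,e^T(y-x).\tag{15}$$

The vectors $v$ that are unordered with $0$ form a closed cone meeting $\mathbb Re$ only at $0$. They therefore satisfy $\|v\|\le C\|Pv\|$. As $x,y\to p$,
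$$\|P(T^kx-T^ky)\|\le\big(\lambda_2^k+o(1)\big)\|x-y\| .$$
Choosing $k$ with $C\lambda_2^k<\mu^k$ proves (14). Near $p$, the Jacobian of $T$ is entrywise at least $(\mu'/\lambda_1)J$, which proves (15).

*3) The fixed points form a chain.* Suppose that $p\ne p'$ are unordered fixed points. Define
$$\Omega=\{t:\ T^nt\ll p\text{ or }T^nt\ll p'\text{ for some }n\ge0\}.$$
This set is open, and $x\le y\in\Omega$ implies $x\in\Omega$. Also, $t\in\Omega$ if and only if $Tt\in\Omega$. Hence $T(\partial\Omega)\subset\partial\Omega$, and any two points of $\partial\Omega$ are unordered. Both $p$ and $p'$ belong to $\partial\Omega$.

The function $\sigma(t)=\sup\{\sigma:t+\sigma\mathbf 1\in\Omega\}$ is finite and 1-Lipschitz in the maximum norm. The map $t\mapsto t+\sigma(t)\mathbf 1$ has image $\partial\Omega$, so $\partial\Omega$ is connected.

By (14), each fixed point in $\partial\Omega$ attracts all nearby points of $\partial\Omega$. Its basin in $\partial\Omega$ is therefore relatively open. By Step 1 these basins partition $\partial\Omega$. At least two are nonempty, which contradicts connectedness.

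*4) The attractor is an arc.* Let $\mathcal A=\bigcap_nT^nK$. This nested intersection is compact and connected. It satisfies $T\mathcal A=\mathcal A$, contains all fixed points, and attracts $\mathbb R^B$ uniformly.

Let $x,y\in\mathcal A$ be unordered, and choose backward orbits $x_{-n},y_{-n}$ in $\mathcal A$. These are unordered for every $n$. Their limits are unordered fixed points, which coincide by Step 3. For large $n$ and all $i$, (14) gives
$$\|x_{-n}-y_{-n}\|\le\mu^{ki}\|x_{-n-ki}-y_{-n-ki}\| .$$
Letting $i\to\infty$ shows that $x=y$.

Thus distinct points of $\mathcal A$ are strictly ordered, and $t\mapsto\mathbf 1^Tt$ maps $\mathcal A$ homeomorphically onto a compact interval. The map $T$ acts on $\mathcal A$ as an increasing bijection, so it fixes the endpoints.

*5) Smoothness.* For $x\ll y$ in $\mathcal A$, take inverses within $\mathcal A$ and write
$$y-x=J_1\cdots J_n\,(T^{-n}y-T^{-n}x).$$
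Here $J_i$ is the average Jacobian on the segment from $T^{-i}x$ to $T^{-i}y$. The entries of these matrices lie in a fixed compact subset of $(0,\infty)$. By Birkhoff's theorem [22], they map the positive cone into a set of uniformly bounded diameter in Hilbert's projective metric, and they contract that metric uniformly.

The direction of $y-x$ is therefore the uniform limit of the directions of $J_1\cdots J_n\mathbf 1$. The latter are continuous on $\mathcal A\times\mathcal A$, including the diagonal. So the secant direction extends continuously to the diagonal, and $\mathcal A$ is $C^1$.

*6) The map $\Theta$.* For $t\in\mathbb R^B$, let
$$\mathcal A^-(t)=\{y\in\mathcal A:T^ny\ll T^nt\text{ for some }n\},$$
and define $\mathcal A^+(t)$ with the inequality reversed. These are disjoint lower and upper parts of $\mathcal A$.

Suppose that two points $y\ll y'$ of $\mathcal A$ belong to neither part. Their orbits stay unordered with that of $t$, so all three orbits converge to the same fixed point. By (14), $\|T^{kn}y-T^{kn}y'\|=O(\mu^{kn})$. By (15), this distance is at least $c\mu'^{kn}$, a contradiction.

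We may thus define
$$\Theta(t)=\sup\mathcal A^-(t)=\inf\mathcal A^+(t),$$
with $\sup\emptyset=p_1$ and $\inf\emptyset=p_m$. Membership of a given $y$ in either part is an open condition on $t$. Hence the supremum is lower semicontinuous and the infimum is upper semicontinuous, so $\Theta$ is continuous.

The definition gives $\Theta|_{\mathcal A}=\mathrm{id}$ and $\Theta\circ T=T\circ\Theta$. Finally, $T^nt\to p$ implies $T^n\Theta(t)=\Theta(T^nt)\to p$. ∎

We record two consequences.

**(U1)** If every fixed point of $T_R$ has $\lambda_1<1$, the fixed point is unique. Indeed, the basins are then open and partition $\mathbb R^B$.

**(U2)** If there is no PT, then $p(R)$ minimizes $\Phi_R$ by (13), so $\lambda_1\le1$ there. Also, $p(R)$ is continuous in $R$, because limits of fixed points are fixed points.

### C. The Area Argument

We prove Theorem 3. Define
$$\mathcal F(R,t)=\tfrac12\Phi_R(t)+\frac R2\sum_b\Big(\log\frac R{\Delta_b}-1\Big),\qquad F(R)=\mathcal F(R,p(R)),$$
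and $\iota(R)=\frac12\sum_b\log(1+\bar E_b(R)/\Delta_b)$. At $t=p(R)$ we have $\partial_R\mathcal F=\iota(R)$. With $y_b=\bar E_b/\Delta_b$,
$$F(R)=I(p(R))+\frac R2\sum_b\Big(\log(1+y_b)-\frac{y_b}{1+y_b}\Big).\tag{16}$$
In particular, $F(0+)=0$. The function $p$ is nondecreasing, so $\iota$ is nonincreasing.

*1) The area under $\iota$.* For $R<R'$, the orbit of $p(R)$ under $T_{R'}$ increases to $p(R')$. By (13), locally uniformly in $R$,
$$F(R')\le\mathcal F(R',p(R))=F(R)+\iota(R)(R'-R)+O\big((R'-R)^2\big).$$
Summing over fine partitions shows that $\int_0^R\iota-F(R)$ is nondecreasing.

If there is no PT, (U2) also gives $F(R)\le\mathcal F(R,p(R'))$. The same expansion then yields the reverse inequality, so $\int_0^R\iota=F(R)$.

Now suppose that $p'\ne p(R_0)$ is a fixed point at some rate $R_0$. Then $p$ is discontinuous. Otherwise there would be a least rate $R>R_0$ with $p(R)\ge p'$. But then $p(R)\ge T_Rp'\gg p'$, which contradicts minimality.

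The function $p$ is left-continuous, since $p(R-)$ is a fixed point not exceeding $p(R)$. Hence $p(R+)\ne p(R)$ for some $R$, and by (2) the BAMP error jumps there.

The fixed point $p(R)$ is isolated and $T_R$ is locally Lipschitz. So there is a small closed annulus around $p(R)$, free of fixed points of $T_R$, which the above orbit must visit for all $R'$ close to $R$. At that step, (13) gives a decrease bounded away from zero. Thus $F(R+)<F(R)$, and there is $c_0>0$ such that
$$\int_0^{R_1}\iota\ge F(R_1)+c_0\qquad\text{for all large }R_1 .\tag{17}$$

*2) The true information.* Let $\iota_N(R)=I(\mathbf X;\mathcal D_{M+1})-I(\mathbf X;\mathcal D_M)$. The Gaussian entropy bound and (3) give
$$\iota_N\le\tfrac12\sum_b\log\big(1+\operatorname{mmse}_b^N/\Delta_b\big),\qquad\limsup_N\operatorname{mmse}_b^N\le\bar E_b .\tag{18}$$
We claim that
$$\eta(R):=\limsup_N\Big|\int_0^R\iota_N-F(R)\Big|\to0\qquad(R\to\infty).\tag{19}$$

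The integral equals $I(\mathbf X;\mathcal D_M)/N+o(1)$. Since $\bar E_b\le1/\gamma_b=O(1/R)$, thresholding an estimate recovers each support indicator with error probability tending to zero as $R\to\infty$. By Fano's inequality, the support contributes $H(S)+o_R(1)$ to the normalized information.

Given the support, the channels are Gaussian. With high probability, the singular values of the active submatrices lie within $\sqrt\epsilon+o(1)$ of $\sqrt R$. The normalized log-determinants are uniformly integrable, being bounded by normalized traces. They contribute $\frac\epsilon2\sum_b\log(1+R/\Delta_b)+o_R(1)$.

By (12) and (16), $F(R)$ has the same expansion, because $\gamma_b\sim R/\Delta_b$, $H(p(R))\to0$, and $y_b=O(1/R)$. This proves (19).

*3) No PT.* Here $\int_0^R\iota=F(R)$. By (18), (19), and bounded convergence,
$$\limsup_N\int_0^R\sum_b\big|\bar E_b-\operatorname{mmse}_b^N\big|\le C\eta(R),$$
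with $C$ independent of $R$. The left side is nondecreasing in $R$, so it vanishes for every $R$. Since $\operatorname{mmse}_b^N$ is monotone and $\bar E_b$ is continuous, the convergence holds at every $R>0$.

*4) A PT.* Choose $R_1$ satisfying (17) and $\eta(R_1)<c_0$. If the assertion fails, then by (18) we have $\operatorname{mmse}_b^N\to\bar E_b$ almost everywhere on $(0,R_1)$ along a subsequence.

Let $\mathbf D=\mathbf X-\mathbb E[\mathbf X\mid\mathcal D_M]$, and let $\mathbf D'$ be a conditionally independent copy given $\mathcal D_M$. At a rate where the convergence holds, orthogonality gives
$$\lim_k\lim_N\tfrac1N\,\mathbb E\big\|\hat{\mathbf X}^k-\mathbb E[\mathbf X\mid\mathcal D_M]\big\|_F^2=0 .$$
So (3) implies $\mathbf D^T\mathbf D/N\to\operatorname{diag}(\bar E_b)$ in probability.

Let $\mathbf C_b=\operatorname{Cov}(\mathbf x(b)\mid\mathcal D_M)$, and let $\phi_b$ be the next row of $\mathbf A(b)$. A linear update with the next measurement reduces the unnormalized error in channel $b$ by
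$$\mathbb E\frac{\|\mathbf C_b\phi_b\|^2}{\phi_b^T\mathbf C_b\phi_b+\Delta_b}\ \ge\ \frac{(\mathbb E\|\mathbf C_b\phi_b\|)^2}{\epsilon+\Delta_b}\ \ge\ \frac{(\mathbb E\|\mathbf C_b\|_F)^2}{3N(\epsilon+\Delta_b)} .$$
The first step is Cauchy–Schwarz. The second uses Hölder's inequality and the bound $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$ for centered Gaussian $v$.

Summing over $M$ gives $\sum_M(\mathbb E\|\mathbf C_b\|_F/N)^2\le3\epsilon(\epsilon+\Delta_b)$. Along a further subsequence, $\mathbb E\|\mathbf C_b\|_F/N\to0$ at almost every rate. The $(b,j)$ entry of $\mathbf D^T\mathbf D'$ has conditional second moment $\operatorname{tr}(\mathbf C_b\mathbf C_j)\le\|\mathbf C_b\|_F\|\mathbf C_j\|_F$. Hence $\mathbf D^T\mathbf D'/N\to0$ in probability.

Let $v_b$ and $v_b'$ be the inner products of $\phi_b$ with column $b$ of $\mathbf D$ and $\mathbf D'$. Given $\mathbf D,\mathbf D'$, the pair $(v,v')$ is Gaussian. In both MMV and DCS, it therefore converges in law to two independent $\mathcal N(0,\operatorname{diag}(\bar E_b))$ vectors.

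For bounded continuous $f$, the first two moments of $\mathbb E[f(v)\mid\mathcal D_M,\phi]$ are $\mathbb Ef(v)$ and $\mathbb E[f(v)f(v')]$. It follows that the conditional law of $v$ converges weakly, in probability, to the same Gaussian law.

Now $\iota_N$ is the expected mutual information of a Gaussian channel with this input law and noise covariance $\operatorname{diag}(\Delta_b)$. Mutual information is nonnegative and weakly lower semicontinuous, so $\liminf\iota_N\ge\iota$ almost everywhere. Fatou's lemma and (17) now contradict $\eta(R_1)<c_0$. ∎

### D. Stability of Fixed Points

Put $\rho=R/\epsilon$. By (10), the fixed point equations are
$$\rho=\gamma_b/s_b+a_b(1+r_b),\qquad b=1,\dots,B.\tag{20}$$
Since $r_b\ge0$ and $E_b\le\epsilon$, they imply
$$a_b\le\rho u_b\le\gamma_b .\tag{21}$$
The function $u=1-e^{-\kappa}$ is concave, so $u_b/u_{\max}\ge\kappa_b/\kappa_{\max}$. Hence
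$$\theta\ge\sum_bu_b^2/u_{\max}^2\ge\nu .\tag{22}$$

In Lemmas 6–8 we also allow the *noiseless profile*, in which all $s_b=\infty$. A fixed point is then a finite solution of (20), and we set $u_b=\kappa_b/\kappa_{\max}=1$ and $\theta=\nu=B$.

For $0<\beta\le\frac12$, define
$$f_\beta(\gamma)=\tfrac12\big(\log(1+\beta\gamma)-\beta\log(1+\gamma)\big),\qquad Z_\beta=\mathbb E_1e^{-\beta z}=\exp\Big(\beta L-\sum_bf_\beta(\gamma_b)\Big).$$
Comparing derivatives gives
$$f_\beta(\gamma_b)\ge\beta(1-\beta)a_b^2/4 .\tag{23}$$
Finally, let
$$W=\max\Big\{1,\ \max_b\min(\gamma_b,s_b/\gamma_b)\Big\}\le e^{\kappa_{\max}/2}.$$

**Lemma 6.** *At every fixed point, $r_b\le Z_\beta/\beta$ and*
$$1+\gamma_b\ge\tfrac12\min\big(W,\sqrt{1+s_b}\big)\ge\tfrac12W^{\kappa_b/\kappa_{\max}}.\tag{24}$$
*If $\lambda_1\ge1$, then also*
$$3\beta^{-2}\,W\Big(1+\sum_ba_b^2\Big)Z_\beta\ge1 .\tag{25}$$

*Proof.* Let $\gamma_j$ be the largest coordinate. Exchanging $g_b$ and $g_j$ leaves $q$ unchanged. The density of $g$ minus its exchanged version has the sign of $g_j^2-g_b^2$, or is zero. Hence $r_b\le r_j$, and (20) gives
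$$\frac1{1+\gamma_b}\le\frac1{1+\gamma_j}+\frac{\gamma_b}{s_b}\le\frac1W+\frac{\gamma_b}{s_b}.$$
If $1+\gamma_b<W/2$, this forces $s_b\le2\gamma_b(1+\gamma_b)$, and so $1+s_b\le2(1+\gamma_b)^2$. This proves (24).

Next, $1-q\le\min(\psi(z),e^{-\beta z})$ and $\chi(z)\le e^{-\beta z}/(1-\beta)$. In particular, $\omega\le2Z_\beta$. After tilting by $e^{-\beta z}$, the variable $g_b$ is centered Gaussian with variance $\gamma_b/(1+\beta\gamma_b)\le a_b/\beta$. This gives $r_b\le Z_\beta/\beta$. By Cauchy–Schwarz it also gives
$$r_b^2\le\mathbb E_1[1-q]\;\mathbb E_1\big[(1-q)g_b^4\big]\le\frac H\epsilon\cdot\frac{3a_b^2Z_\beta}{\beta^2}.$$

Suppose that (25) fails. Then $\omega\le\frac12$, and Lemma 1 yields
$$\nabla^2\Phi_R\succeq\epsilon\operatorname{diag}(D_b)-\frac{2\nabla H\nabla H^T}H,\qquad D_b=\tfrac12a_b(1-a_b)+\frac{\gamma_b}{s_b}.$$
We have $a_b^2/D_b\le\min(2\gamma_b,s_b/\gamma_b)\le2W$. Using (12),
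$$\sum_b\frac{2(\partial_{t_b}H)^2}{\epsilon HD_b}\le\frac{3Z_\beta}{2\beta^2}\sum_b\frac{a_b^4}{D_b}<1 .$$
Thus $\nabla^2\Phi_R$ is positive definite, and $\lambda_1<1$. ∎

**Lemma 7.** *Consider a sequence of parameters and fixed points with $\nu\to\infty$ and $\rho u_{\max}\to0$. Put $d=\frac14\rho^2\sum_bu_b^2$. Then $\sum_ba_b^2=(4+o(1))d$, $\ \mathbb E_1z=(1+o(1))d-L$, and*
$$\sqrt{\lambda_1}\le(1+o(1))\Big(\frac{4d^2}{\pi\theta}\Big)^{1/4}+o(1).\tag{26}$$
*If $\mathbb E_1z=0$ and $d\to\infty$, then (26) holds with equality.*

*Proof.* By (21), both $a_b$ and $\gamma_b$ equal $(1+o(1))\rho u_b$, uniformly in $b$. Under $\mathbb E_1$, the mean of $z$ is $\frac12\sum_b(\gamma_b-\log(1+\gamma_b))-L$. This gives the first two claims. The variance of $z$ is $\sigma^2=\frac12\sum_b\gamma_b^2=(2+o(1))d$.

Since $a_b\le\rho$, the term with $\delta_{bj}$ in (11) contributes at most $\gamma_{\max}=o(1)$ to $\|J\|$. The remaining part of $J$ is
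$$\rho^{-1}\,\mathbb E_1\big[q(1-q)^2\xi\xi^T\big],\qquad\xi_b=a_bg_b^2 .$$
The $\xi_b$ are independent, with variances $2a_b^2\gamma_b^2=o(\rho)$ uniformly in $b$. By Minkowski's inequality, replacing $\xi$ by its mean changes the square root of this quadratic form by $o(1)$, uniformly on unit vectors. Since $\rho^3\sum_bu_b^4=8d^{3/2}/\sqrt\theta$, we obtain
$$\sqrt{\lambda_1}=(1+o(1))\Big(\frac{8d^{3/2}}{\sqrt\theta}\,\mathbb E_1\big[q(1-q)^2\big]\Big)^{1/2}+o(1).\tag{27}$$

By (22), $\gamma_{\max}^2/\sigma^2\to0$, so $(z-\mathbb E_1z)/\sigma$ satisfies the central limit theorem. Once $\gamma_{\max}^2/\sigma^2\le\frac12$, the modulus of its characteristic function satisfies
$$\prod_b\big(1+y^2\gamma_b^2/\sigma^2\big)^{-1/4}\le(1+y^2/2)^{-1}.$$
By Fourier inversion, its density converges uniformly to the standard normal density. Since $\int q(1-q)^2\,dz=\frac12$,
$$\mathbb E_1\big[q(1-q)^2\big]\le\frac{1+o(1)}{2\sqrt{2\pi}\,\sigma}=\frac{1+o(1)}{4\sqrt{\pi d}} .$$
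If $\mathbb E_1z=0$ and $d\to\infty$, dominated convergence gives equality. Substituting into (27) completes the proof. ∎

### E. Proof of the Diversity Threshold

Write $\bar L=\max(1,L)$.

**Lemma 8.** *Consider a sequence of parameters with $\nu/\bar L\to\infty$, each having a fixed point with $\lambda_1\ge1$ at some rate. Then $\epsilon\to0$ and $\limsup\theta/B_0(\epsilon)\le1$.*

*Proof.* Let $\Gamma=\sum_bf_{1/2}(\gamma_b)$. By (23) and (25), $12W(1+16\Gamma)e^{L/2-\Gamma}\ge1$. Hence, with an absolute constant,
$$\Gamma\le C(\bar L+\log W).\tag{28}$$

Suppose that $W\ge e$, and put $x_b=(\kappa_b/\kappa_{\max})\log W\le\kappa_b/2$. Then $\rho\ge\max_ba_b\ge\frac12$. By (21) and (24),
$$\gamma_b\ge\max\Big\{\tfrac12(1-e^{-2x_b}),\ \tfrac12e^{x_b}-1\Big\},$$
so $\log(1+\gamma_b)\ge cx_b$. Since $f_{1/2}(\gamma)=\frac12\log\cosh\big(\frac12\log(1+\gamma)\big)$, it follows that
$$\Gamma\ge c\sum_b\min(x_b,x_b^2)\ge c\,\nu\log W .$$
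This eventually contradicts (28). Therefore, eventually $W<e$ and $\sum_ba_b^2\le16\Gamma=O(\bar L)$.

By (21) and (22),
$$\sum_ba_b^2\ge\nu\Big(\frac{\rho u_{\max}}{1+\rho u_{\max}}\Big)^2 .$$
Thus $\rho u_{\max}\to0$, and Lemma 7 applies. It gives $d=O(\bar L)$ and
$$\nu\le\theta\le(1+o(1))\,\tfrac4\pi d^2 .$$
Since $\nu\to\infty$, we must have $L\to\infty$.

Finally, apply (25) with any fixed $\beta$. Together with (23), it gives
$$(1+o(1))\,\beta(1-\beta)d\le\beta L+O_\beta(\log L).$$
Letting $\beta\downarrow0$ afterwards shows that $\limsup d/L\le1$. Since $L\sim\log\frac1\epsilon$, the lemma follows. ∎

*Proof of Theorem 4.* By (U1), a PT requires a fixed point with $\lambda_1\ge1$. If part 1 were false, there would be a sequence of such fixed points with $\nu/(1+\log^2\frac1\epsilon)\to\infty$. This contradicts Lemma 8 and (22). The first assertion of part 2 follows directly from Lemma 8.

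For the second assertion, suppose that there is no PT along a subsequence. Consider the rates at which $d\in[L/2,2L]$. There $\rho u_{\max}\le\sqrt{8L/\nu}\to0$, so Lemma 7 applies.

The mean $\mathbb E_1z$ is eventually negative at $d=L/2$ and positive at $d=2L$. By the continuity in (U2), it vanishes at an intermediate rate, where $d=(1+o(1))L$. The equality case of (26) then gives $\lambda_1>1$ eventually, contradicting (U2).

The statements about the MMSE follow from Theorem 3. ∎

### F. Proof of the Vanishing-Noise Law

Let $B_1(\epsilon)$ be the least integer such that, for all $B\ge B_1(\epsilon)$, every noiseless fixed point has $\lambda_1<1$. By Lemma 8 it is finite, and $B_1\le(1+o(1))B_0$ as $\epsilon\to0$.

Constants below may depend on $\epsilon$, $B$, $\alpha$, and $\beta$. Put $\Pi=\prod_b(1+\gamma_b)$. Since $1+\beta\gamma\ge\beta(1+\gamma)$,
$$Z_\beta\le C\,\Pi^{-(1-\beta)/2}.\tag{29}$$

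*Proof of Theorem 5, part 1.* Suppose that there is no PT along a sequence $\Lambda\to\infty$. By (U2), we can choose the rate so that $\gamma_1=\sqrt{s_1}$. Then $W=\sqrt{s_1}$, and (24) gives $1+\gamma_b\ge\frac12\sqrt{s_b}$ for all $b$.

Because $B\ge3$, we have $\sum_b\alpha_b>2\alpha_2$. For small $\beta$, Lemma 6 and (29) therefore give $r_1\le Cs_2^{-1/2}$. Subtracting equations in (20) yields, for $b\ge2$,
$$\frac{\gamma_b}{s_b}\le\frac1{1+\gamma_b}+\frac{\gamma_1}{s_1}+r_1\le Cs_b^{-1/2}.$$
Thus every $\gamma_b$ is of order $\sqrt{s_b}$, and $\ell$ is of order $\log\Lambda$. The hypothesis $\sum_b\alpha_b\le2\alpha_1$ now gives $\Pi^{-1/2}\ge c/\gamma_1$.

Differentiating $r_1$ as an integral over $g$ gives
$$\partial_{t_1}r_1=-\frac{r_1}2+\frac{\mathbb E_1[(1-q)g_1^4]}{2\gamma_1}+\frac{a_1}2\,\mathbb E_1\big[q(1-q)g_1^2\big].$$
The density of $g$ is at most $C\Pi^{-1/2}$ everywhere. It is at least $c\Pi^{-1/2}$ on the ball $\|g\|^2\le2\ell$, where also $1-q\ge\frac12$. Using polar coordinates and the bounds $1-q\le\min(1,e^{-z})$ and $q(1-q)\le e^{-|z|}$, we find
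$$r_1\ge c\,\frac{\ell^{B/2+1}}{\sqrt\Pi},\qquad\mathbb E_1\big[(1-q)g_1^4\big]\le C\,\frac{\ell^{B/2+2}}{\sqrt\Pi},\qquad\mathbb E_1\big[q(1-q)g_1^2\big]\le C\,\frac{\ell^{B/2}}{\sqrt\Pi}.$$
Hence $\partial_{t_1}r_1=-(\frac12+o(1))r_1$ and $\gamma_1r_1\to\infty$. By (5) and (10),
$$\frac{\partial_{t_1}^2\Phi_R}\epsilon=\frac{\gamma_1}{s_1}+a_1(1-a_1)(1+r_1)+a_1\partial_{t_1}r_1\le\frac2{\gamma_1}-\Big(\frac12+o(1)\Big)r_1<0 .$$
This contradicts (U2).

*Proof of Theorem 5, part 2.* By (U1), it suffices to exclude a sequence of fixed points with $\lambda_1\ge1$ and $\Lambda\to\infty$.

We have $\sum_b\kappa_b/\kappa_{\max}\to\sum_b\alpha_b/\alpha_1>2$. So (24) gives $\Pi\ge cW^{2+\delta}$ for some fixed $\delta>0$. By (25) and (29),
$$1\le C\,\Pi^{\frac1{2+\delta}-\frac{1-\beta}2}.$$
The exponent is negative for small $\beta$. Therefore all $\gamma_b$ are bounded, and by (21) so is $\rho$.

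By (11) and $a_b\le\rho$, we have $1\le\operatorname{tr}J\le C\rho$. Thus $\rho$ is bounded away from zero, and by (21) so are the $\gamma_b$. A subsequence converges to a noiseless fixed point with $\lambda_1\ge1$. This is impossible for $B\ge B_1(\epsilon)$. ∎
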